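\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Leb}{\operatorname{Leb}}

\title{Short Proofs of the Minimax Bounds for Finite-Sample\\
Fair Classification and the Cost of Group-Blindness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hou and Zhang (2024) bounded from above and below the excess risk of classifiers
that must satisfy a group fairness constraint with high probability. We give
simpler, self-contained proofs of both bounds.

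For the minimax lower bound, one construction replaces their three. The fairness
constraints are met by solving linear equations, and the Lagrange multiplier can
be given any order between $1$ and $1/\alpha$, where $\alpha$ is the unfairness
level. The $N^{-1/2}$ term comes from two nearby distributions with the same risk
function and different optimal values. The upper bound follows from one
Lagrangian inequality and one feasibility check, and no longer requires the
polynomial growth assumption.
\end{abstract}

\section{Introduction}

A learner that must be fair on the population, but sees only a sample, has to
estimate the constraint as well as the decision boundary. If the sensitive
attribute is hidden at prediction time, it also has to estimate how that attribute
depends on the covariates. Hou and Zhang \cite{HZ} measured these costs. Their main
result is a minimax lower bound (their Theorem~3), paired with an excess risk bound
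for a post-processing algorithm (their Theorem~2).

The two proofs occupy about twenty-two and seven pages. Most of the first is spent
placing three piecewise-defined families in the parameter space. Most of the second
is a case analysis of the error in the estimated Lagrange multiplier. This leads us
to ask:
\begin{center}
\it Can a single construction and a single inequality do the same work?
\end{center}

We show that they can. There are three ingredients.
\begin{enumerate}
\item We put the statistical difficulty on two \emph{test blocks}, and use two
\emph{anchor blocks} to settle the group-blind and group-aware constraints. One
criterion then verifies the margin and growth conditions in both scenarios.
\item We obtain the $N^{-1/2}$ term by comparing the optimal fair risks of two
distributions that share the law of $(X,Y)$.
\item We expand the excess risk at the estimated multiplier. Then only the size of
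that multiplier matters, and its distance from the true one plays no role.
\end{enumerate}
Theorems~\ref{thm:fair}--\ref{thm:lower} below contain the theorems with the same
numbers in \cite{HZ}. No result of that paper is used in the proofs.

\subsection{Related Works}

The model, the algorithm and the decomposition behind Lemma~\ref{lem:bayes} come
from \cite{HZ}. So do three ideas in the lower bound: making the multiplier large
by making the fairness weight small, choosing the group-aware Bayes rule to be fair
already, and using fairness under one distribution to force caution under a
neighbor. We know of no other proof of their theorems.
Table~\ref{tab:compare} compares the arguments.

Grids of bumps with Assouad's method, and truncation at the margin, follow Audibert
and Tsybakov \cite{AT}. Pairing bumps of opposite sign to preserve an integral is a
standard device in density problems; see, e.g., \cite{RV}. Zeng, Cheng and Dobriban
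\cite{ZCD} combine the methods of Assouad and Le Cam for group-aware demographic
parity, with a different notion of excess risk. Two-instance arguments that perturb
a constraint also occur in constrained online learning \cite{SCMG}.

For upper bounds, convexity and duality are used by Rigollet and Tong \cite{RT} in
Neyman--Pearson classification, and by Xian and Zhao \cite{XZ} in fair
post-processing. The growth assumption that we remove is a relative of Tong's
detection condition \cite{Tong}.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|cc}
 & Hou and Zhang \cite{HZ} & This paper\\\hline
Constructions to verify & three & one\\
Equations for the constraints & nonlinear & linear\\
Nonparametric terms & packing and Fano's lemma & flipping one sign\\
Control of $\hat\lambda$ & two-sided error analysis & one feasible point\\
Growth assumption in the upper bound & needed & not needed
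\end{tabular}
\caption{The two proofs side by side.}\label{tab:compare}
\end{table}

\textbf{Organization.} Section~\ref{sec:prelim} fixes the model.
Section~\ref{sec:upper} states the upper bound, and Section~\ref{sec:lower} the
lower bound. Section~\ref{sec:disc} discusses their scope. The Supplement contains
all proofs, in the order of the statements.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model Set-up}

Let $(X,A,Y)\in\mathbb R^d\times\{1,2\}\times\{0,1\}$ have law $P$. A classifier is
a measurable $[0,1]$-valued function $f$ of $X$ (the group-blind scenario) or of
$(X,A)$ (the group-aware scenario). Let $\eta$ be $\Prob(Y=1\mid X)$ or
$\Prob(Y=1\mid X,A)$ accordingly, and put $h=2\eta-1$. The risk is
$\risk(f)=\Prob(Y=1)-\E hf$.

The signed unfairness of $f$ is $\sum_{j=1}^m\kappa_j\E_jf=\E\phi f$. Here the
$\kappa_j$ are known, $\E_j$ is the expectation given an event determined by
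$(A,Y)$, and $\phi$ is bounded. For $\alpha>0$, we call $f$ \emph{$\alpha$-fair} if
$|\E\phi f|\le\alpha$.

Write $p_{1,a}=\Prob(Y=1,A=a)$ and $\rho_{a|y}(x)=\Prob(A=a\mid X=x,Y=y)$. Equality
of opportunity compares the true positive rates of the two groups, so that
\[
\phi^{\rm aware}(x,a)=\frac{(3-2a)\,\eta(x,a)}{p_{1,a}},\qquad
\phi^{\rm blind}(x)=\Big(\frac{\rho_{1|1}(x)}{p_{1,1}}
-\frac{\rho_{2|1}(x)}{p_{1,2}}\Big)\eta(x).
\]

\subsection{Notation}

We write $u\lesssim v$ if $u\le Cv$, and $u\asymp v$ if $u/v$ lies between two
positive constants. We set $\sgn(0)=1$. The H\"older class $\mathcal H(\beta,L)$
consists of the functions on $[0,1]^d$ whose Taylor polynomial of degree
$\lceil\beta\rceil-1$ at any $x$ has error at most $L\|x-x'\|_2^\beta$ at any $x'$.
A bound on the usual H\"older norm $\|\cdot\|_\beta$ gives membership in such a
class. Such bounds are preserved by products, by reciprocals of functions bounded
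away from zero, and by lowering $\beta$.

\section{A Unified Upper Bound with Binary Sensitive Attributes}\label{sec:upper}

This section applies to either scenario and to any unfairness measure as above.

\subsection{Bayes Optimal $\alpha$-fair Classifier}

Put
\[
f_\lambda=\1(h>\lambda\phi),\qquad U(\lambda)=\E\phi f_\lambda,\qquad
H(\lambda)=\E(h-\lambda\phi)_++\alpha|\lambda|.
\]
The function $U$ is non-increasing. Let $\lambda^*$ be the minimizer of $H$ of least
modulus, and write $g=h-\lambda^*\phi$ and $f^*=f_{\lambda^*}$. As in \cite{HZ}, we
assume throughout that $\Prob(g=0)=0$.

\begin{Lemma}[Optimality]\label{lem:bayes}
Suppose $\Prob(h=\lambda\phi)=0$. Then $\lambda$ minimizes $H$ if and only if
$|U(\lambda)|\le\alpha$ and $\lambda U(\lambda)=\alpha|\lambda|$. Consequently $f^*$
is $\alpha$-fair, and every $\alpha$-fair $f$ satisfies
\begin{equation}\label{eq:excess}
\EE(f):=\risk(f)-\risk(f^*)\ge\E|g||f-f^*|.
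\end{equation}
\end{Lemma}

\subsection{Post-processing Algorithm}

Fix estimators with $\|\hat\eta-\eta\|_\infty\le\epsilon_\eta$ and
$\|\hat\phi-\phi\|_\infty\le\epsilon_\phi$. Put $\hat h=2\hat\eta-1$ and
$\hat f_\lambda=\1(\hat h>\lambda\hat\phi)$. On an independent i.i.d.\ sample, let
$\hat\E_j$ average the $n_j$ observations that fall in the $j$th conditioning event.
Define $\tilde U(\lambda)=\E\phi\hat f_\lambda$,
$\hat U(\lambda)=\sum_j\kappa_j\hat\E_j\hat f_\lambda$, and
\[
\epsilon_\alpha=\sum_{j=1}^m|\kappa_j|\Big\{72\sqrt{2\log(4e^2)/n_j}
+\sqrt{\log(2m/\delta_{\rm post})/(2n_j)}\Big\}.
\]
The algorithm of \cite{HZ} returns $\hat f=\hat f_{\hat\lambda}$, where
\[
\hat s=\sgn\hat U(0),\qquad
\hat t=\inf\{t\ge0:\hat s\,\hat U(\hat st)\le\alpha-\epsilon_\alpha\},\qquad
\hat\lambda=\hat s\hat t .
\]

\begin{Lemma}[Uniform Deviation]\label{lem:dev}
The event $\Omega=\{\sup_\lambda|\hat U(\lambda)-\tilde U(\lambda)|\le\epsilon_\alpha\}$
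has probability at least $1-\delta_{\rm post}$.
\end{Lemma}

\subsubsection{Fairness Guarantee}

\begin{Assumption}[No Ties]\label{a:init}
$\Prob(\hat h=\lambda\hat\phi)=0$ for every $\lambda$.
\end{Assumption}

Let $\tilde\epsilon_\phi=\E|\phi|\1(\phi\hat\phi\le0)$.

\begin{Theorem}[Fairness Guarantee]\label{thm:fair}
Let Assumption~\ref{a:init} hold. On $\Omega$, for every
$\alpha\ge2\epsilon_\alpha+\tilde\epsilon_\phi$, the classifier $\hat f$ is well
defined and $\alpha$-fair, and
$\hat\lambda\,\E\phi\hat f\ge|\hat\lambda|(\alpha-2\epsilon_\alpha)$.
\end{Theorem}

\subsubsection{Excess Risk Analysis}

Let $D(z)=|U(\lambda^*+z)-U(\lambda^*)|$. The next three assumptions are those of
\cite{HZ}, the last after rearrangement.

\begin{Assumption}[Margin]\label{a:margin}
$\Prob(|g|\le\epsilon)\le c_1\epsilon^\gamma$ for all $\epsilon>0$, where $\gamma\ge0$.
\end{Assumption}
\begin{Assumption}[Polynomial Growth]\label{a:growth}
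The ratio $h/\phi$ has no atoms on $\{\phi\ne0\}$, and $D(4z)\le c_2D(z)$ for all $z$.
\end{Assumption}
\begin{Assumption}[Balance]\label{a:balance}
$D(-\lambda^*)\le c_3D(c_4\lambda^*)$.
\end{Assumption}

Put $D_0=|U(0)|-\alpha$, $\tilde\epsilon_\eta=\E|\phi|\1(|h|\le2\epsilon_\eta)$ and
$\bar\epsilon=2\epsilon_\eta+(1+2c_4)|\lambda^*|\epsilon_\phi$.

\begin{Theorem}[Excess Risk Upper Bound]\label{thm:upper}
In the setting of Theorem~\ref{thm:fair}, Assumption~\ref{a:margin} implies
\begin{equation}\label{eq:post}
\EE(\hat f)\le4|\hat\lambda|\epsilon_\alpha
+c_1\big(4\epsilon_\eta+2|\hat\lambda|\epsilon_\phi\big)^{1+\gamma}.
\end{equation}
Suppose also that Assumption~\ref{a:balance} holds, and that
\[
D_0\le-2\epsilon_\alpha-\tilde\epsilon_\eta\qquad\text{or}\qquad
D_0>\tilde\epsilon_\eta\vee
c_3\big(2\epsilon_\alpha+\|\phi\|_\infty c_1\bar\epsilon^{\,\gamma}\big).
\]
Then $|\hat\lambda|\le(1+2c_4)|\lambda^*|$, and hence
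$\EE(\hat f)\lesssim|\lambda^*|\epsilon_\alpha+\epsilon_\eta^{1+\gamma}
+(|\lambda^*|\epsilon_\phi)^{1+\gamma}$.
\end{Theorem}

Assumption~\ref{a:growth} is not used here. We keep it in the lower bound, where it
makes the parameter space smaller and the result stronger.

\section{Applications to Equality of Opportunity}\label{sec:lower}

\subsection{Parameter Spaces}

Let $X$ have support $\mathcal X\subset[0,1]^d$. For $G\in\{{\rm aware},{\rm blind}\}$,
let $\PP^G$ consist of the laws that satisfy
Assumptions~\ref{a:margin}--\ref{a:balance} in scenario $G$, together with the
following conditions.
\begin{itemize}
\item \emph{Smoothness.} In the aware case, $\eta(\cdot,a)\in\mathcal H(\beta_Y,L_Y)$.%
\footnote{Assumption 5 of \cite{HZ} prints $\beta_A$ here. Its rates and proofs use
$\beta_Y$.} In the blind case, $\eta\in\mathcal H(\beta_Y,L_Y)$ and
$\rho_{1|1}\in\mathcal H(\beta_A,L_A)$.
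\item \emph{Strong density.} The densities of $X$ given $A$ (aware), or the density
of $X$ (blind), lie in $[c_X,1/c_X]$ on $\mathcal X$. Also
$\Leb(\mathcal X\cap B(x,s))\ge c_\mu\Leb(B(x,s))$ for $x\in\mathcal X$ and $s\le r_\mu$.
\item \emph{Observability.} $p_{1,1},p_{1,2}>c_5$.
\end{itemize}
Let $\PP=\PP^{\rm aware}\cap\PP^{\rm blind}$. As in \cite{HZ}, the constants defining
these classes are fixed at sufficiently permissive values. These values, and all
implied constants in the lower bounds, depend only on $(d,\beta_Y,\beta_A,\gamma)$.

Let $\mathcal A^G$ be the set of algorithms that map $N$ i.i.d.\ observations to a
classifier $\hat f$ for scenario $G$ that is $\alpha$-fair with probability at least
$1-\delta$ under every $P\in\PP^G$.

\subsection{Minimax Excess Risk Lower Bound}

Write $\Delta_Y=N^{-\beta_Y/(2\beta_Y+d)}$ and $\Delta_A=N^{-\beta_A/(2\beta_A+d)}$.

\begin{Theorem}[Minimax Lower Bound]\label{thm:lower}
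Suppose $\beta_Y\le\beta_A$ and $\beta_A\gamma\le d$. Then
\begin{equation}\label{eq:aware}
\inf_{\mathcal A^{\rm aware}}\sup_{P\in\PP}
\Prob\big(\EE_P(\hat f)\gtrsim\Delta_Y^{1+\gamma}\big)\ge\tfrac14-\delta,
\end{equation}
and, with $\lambda_P=|\lambda_P^{*\rm blind}|$,
\begin{equation}\label{eq:blind}
\inf_{\mathcal A^{\rm blind}}\sup_{P\in\PP}
\Prob\Big(\EE_P(\hat f)\gtrsim\lambda_P(N^{-1/2}\wedge\alpha)
+(\lambda_P\Delta_A)^{1+\gamma}
+\big((1+\lambda_P)\Delta_Y\big)^{1+\gamma}\Big)\ge\tfrac14-\delta.
\end{equation}
\end{Theorem}

The threshold in \eqref{eq:blind} depends on $P$, so its force depends on which
multipliers the hard distributions have. We therefore prove a version in which the
multiplier is prescribed.

\begin{Theorem}[Prescribed Multiplier]\label{thm:main}
Suppose $\beta_Y\le\beta_A$ and $\beta_A\gamma\le d$.
\begin{enumerate}[(a)]
\item For either $G$ and every algorithm in $\mathcal A^G$, there is $P\in\PP$ with
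$\lambda^*=0$ under which $\EE(\hat f)\gtrsim\Delta_Y^{1+\gamma}$ with probability at
least $\frac14-\delta$.
\item Let $4\le\Lambda\le1/(100\alpha)$. For every algorithm in
$\mathcal A^{\rm blind}$, there is $P\in\PP$ with $\lambda_P\asymp\Lambda$ under which,
with probability at least $\frac14-\delta$,
\[
\EE(\hat f)\gtrsim1\wedge\Big\{\Lambda N^{-1/2}+(\Lambda\Delta_A)^{1+\gamma}
+\big(\Lambda^{\frac{\beta_Y+d}{2\beta_Y+d}}\Delta_Y\big)^{1+\gamma}\Big\}.
\]
\item If $\Lambda^{1+\gamma}\Delta_Y^\gamma\lesssim1$, and either $c_X$ or $c_\mu$ is
allowed to be of order $1/\Lambda$, then the last term in (b) can be replaced by
$(\Lambda\Delta_Y)^{1+\gamma}$.
\end{enumerate}
\end{Theorem}

Part (a) gives \eqref{eq:aware} and \eqref{eq:blind} for every $\alpha$, so
Theorem~\ref{thm:lower} follows. The cost of group-blindness is carried by (b) and (c).

\begin{Remark}[The Regimes Treated in \cite{HZ}]
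For small $\alpha$, Claims 1--3 of \cite{HZ} give hard families with nonzero
multipliers. Part (b) recovers the excess risk bound of their Claim~1 with
$\Lambda\asymp\alpha^{-1}\wedge\Delta_A^{-1}$, of their Claim~2(3) with $\Lambda=4$,
and of their Claim~3 with $\Lambda\asymp\alpha^{-1}$.

Part (c) with $\Lambda\asymp\alpha^{-1}$ recovers their Claim~2(2), over the same
range of $\alpha$. The allowance in (c) is also needed in their construction. It
places balls of radius of order $\alpha^{1/d}/M$ on a grid of mesh of order $1/M$,
which forces $c_\mu\lesssim\alpha$.
\end{Remark}

\section{Discussion}\label{sec:disc}

The bound \eqref{eq:post} holds even when $|U(0)|$ is close to $\alpha$, a case
excluded in \cite{HZ}, at the price of involving the observed $\hat\lambda$. We have
not determined the best power of $\Lambda$ in front of $\Delta_Y$ when all class
constants are fixed. Our lower bounds hold in probability, like Theorem~3 of
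\cite{HZ}. We do not treat the supplementary results there on expected excess risk
or on multi-class attributes.

\newpage
\appendix
\begin{center}\Large Supplement\end{center}

\section{Proofs of Lemmas~\ref{lem:bayes} and \ref{lem:dev}}

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
By dominated convergence, the first term of $H$ has derivative $-U(\lambda)$ at
$\lambda$. So the stated conditions say that $0$ is a subgradient of the convex
function $H$ there. For $\alpha$-fair $f$, they give
\[
\EE(f)=\E g(f^*-f)+\alpha|\lambda^*|-\lambda^*\E\phi f\ge\E|g||f-f^*|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
We use two inequalities. First, the empirical distribution function of $n$ i.i.d.\
variables has sup-norm error above $x$ with probability at most $2e^{-2nx^2}$
\cite{Massart}. Its mean error is therefore at most $\sqrt{\pi/(2n)}$. Second, a
function of $n$ independent variables, each of which can change it by at most $1/n$,
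exceeds its mean by $x$ with probability at most $e^{-2nx^2}$ \cite{McD}.

Fix $j$, and condition on which observations fall in the $j$th event. On each of
$\{\hat\phi>0\}$ and $\{\hat\phi<0\}$, the rule $\hat f_\lambda$ thresholds the single
variable $\hat h/\hat\phi$. On $\{\hat\phi=0\}$ it does not depend on $\lambda$. Hence
$\sup_\lambda|(\hat\E_j-\E_j)\hat f_\lambda|$ has mean at most $3\sqrt{\pi/(2n_j)}$.
The second inequality and a union bound over $j$ finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:fair}}

On $\{\phi\hat\phi>0\}$ we have
$\hat s\phi\hat f_{\hat st}\to\hat s\phi\1(\hat s\phi<0)\le0$ as $t\to\infty$. Thus
\[
\limsup_{t\to\infty}\hat s\,\hat U(\hat st)\le\tilde\epsilon_\phi+\epsilon_\alpha
\le\alpha-\epsilon_\alpha .
\]
Since $\hat U$ takes finitely many values, all large $t$ are feasible, so $\hat t<\infty$.

By Assumption~\ref{a:init}, $\tilde U$ is continuous. Approaching $\hat t$ through
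feasible values gives $\hat s\tilde U(\hat\lambda)\le\alpha$. If $\hat t>0$,
approaching from the left gives $\hat s\tilde U(\hat\lambda)\ge\alpha-2\epsilon_\alpha\ge0$.
If $\hat t=0$, then $\hat s\tilde U(0)\ge-\epsilon_\alpha$. Both conclusions follow.\qed

\section{Proof of Theorem~\ref{thm:upper}}

\textbf{The inequality.} Let $\hat\epsilon=2\epsilon_\eta+|\hat\lambda|\epsilon_\phi$.
Pointwise, $(\hat h-\hat\lambda\hat\phi)(f^*-\hat f)\le0$, and
$\hat h-\hat\lambda\hat\phi$ is within $\hat\epsilon$ of $h-\hat\lambda\phi$. Using
$|\E\phi f^*|\le\alpha$ and Theorem~\ref{thm:fair}, we get
\begin{align*}
\EE(\hat f)&=\E(h-\hat\lambda\phi)(f^*-\hat f)+\hat\lambda\,\E\phi(f^*-\hat f)\\
&\le\hat\epsilon\,\E|f^*-\hat f|+2|\hat\lambda|\epsilon_\alpha\\
&\le\tfrac12\E|g||f^*-\hat f|+\hat\epsilon\,\Prob(|g|\le2\hat\epsilon)
+2|\hat\lambda|\epsilon_\alpha .
\end{align*}
By \eqref{eq:excess}, the first term is at most $\frac12\EE(\hat f)$. Absorbing it and
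applying Assumption~\ref{a:margin} gives \eqref{eq:post}.

\textbf{The size of $\hat\lambda$.} Note that $|\tilde U(0)-U(0)|\le\tilde\epsilon_\eta$.
Under the first condition on $D_0$, this gives $|\hat U(0)|\le\alpha-\epsilon_\alpha$,
so $\hat\lambda=0$.

Under the second condition, assume by symmetry that $U(0)=\alpha+D_0$. Then
$\hat U(0)>0$, so $\hat s=1$. Lemma~\ref{lem:bayes} and the monotonicity of $U$ give
$\lambda^*>0$ and $U(\lambda^*)=\alpha$. Put $\lambda_i=(1+ic_4)\lambda^*$ for $i=1,2$.
Assumption~\ref{a:balance} says that $U(\lambda_1)\le\alpha-D_0/c_3$.

At a point where $\phi(\hat f_{\lambda_2}-f_{\lambda_1})>0$, the number
$y=c_4\lambda^*|\phi|$ satisfies $2y-\bar\epsilon\le\sgn(\phi)\,g\le y$. This forces
$y\le\bar\epsilon$, and then $|g|\le\bar\epsilon$. Therefore
\[
\hat U(\lambda_2)\le U(\lambda_1)+\|\phi\|_\infty c_1\bar\epsilon^{\,\gamma}
+\epsilon_\alpha\le\alpha-\epsilon_\alpha .
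\]
So $\lambda_2$ is feasible, and $0\le\hat\lambda\le\lambda_2$.\qed

\section{Proofs of Theorems~\ref{thm:lower} and \ref{thm:main}}

It suffices to prove Theorem~\ref{thm:main}. We first build a score $S$ that will play
the role of $g$. We then complete it to a distribution in $\PP$, and finish with two
testing arguments.

\subsection{A Criterion for Assumptions~\ref{a:margin}--\ref{a:balance}}

Call a random variable $V$ \emph{admissible} if it has no atoms and the functions
$F_\pm(\epsilon)=\Prob(0<\pm V\le\epsilon)$ satisfy
\[
F_\pm(1)\gtrsim1,\qquad
F_\pm(2\epsilon)\lesssim F_\pm(\epsilon)\lesssim\epsilon^\gamma\quad(\epsilon>0).
\]

\begin{Lemma}\label{lem:crit}
Fix a scenario, numbers $\lambda\ge0$ and $b>0$, and an event $E$ with
$\Prob(E)\gtrsim1$. Put $g_\lambda=h-\lambda\phi$, and suppose that:
\begin{enumerate}[(i)]
\item either $\lambda=U(0)=0$, or $\lambda\asymp1/b$ and $U(\lambda)=\alpha$;
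\item on $E$, $|\phi|\asymp b$ and $bg_\lambda/\phi\asymp V$, where $V$ is admissible given $E$;
\item off $E$, $|\phi|\lesssim b$ and $|g_\lambda|\gtrsim1$;
\item $h/\phi$ has no atoms on $\{\phi\ne0\}$.
\end{enumerate}
Then $\lambda^*=\lambda$, and Assumptions~\ref{a:margin}--\ref{a:balance} hold.
\end{Lemma}

\begin{proof}
By (ii) and (iii), $\Prob(g_\lambda=0)=0$ and
$\Prob(|g_\lambda|\le\epsilon)\lesssim\epsilon^\gamma$. For $z>0$,
\begin{equation}\label{eq:D}
|U(\lambda\pm z)-U(\lambda)|=\E|\phi|\1(0<\pm g_\lambda/\phi\le z)\asymp bF_\pm(bz).
\end{equation}
Indeed, $E$ contributes this order by the doubling property of $F_\pm$. Its complement
contributes $O(b)$, and does so only when $bz\gtrsim1$, in which case $F_\pm(bz)\gtrsim1$.

By (i) and Lemma~\ref{lem:bayes}, $\lambda$ minimizes $H$. If $\lambda>0$, it is the
only minimizer, because by \eqref{eq:D} the derivative $H'=\alpha-U$ has no other zero
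on $(0,\infty)$. So $\lambda^*=\lambda$. Now \eqref{eq:D} gives $D(4z)\lesssim D(z)$.
It also gives $D(-\lambda)\asymp b\asymp D(\lambda)$ when $\lambda>0$, which is
Assumption~\ref{a:balance} with $c_4=1$. For $\lambda=0$ that assumption is trivial.
\end{proof}

\subsection{Construction of the Score}

Fix four disjoint congruent closed cubes in $[0,1]^d$, each with rescaled coordinates
$z\in[-2,2]^d$. Two are \emph{test blocks} and two are \emph{anchor blocks}. In each
pair, label the blocks by $\zeta=\pm1$. Define
\[
w(z)=\frac1{100d}\sum_{i=1}^d(z_i/2)_+^{\beta_A},\qquad
F(\epsilon)=(\epsilon\wedge1)^{d/\beta_A}\le\epsilon^\gamma .
\]
On a block, $0\le w\le1/100$ and $\|w\|_{\beta_A}\lesssim1$. Let $W$ be the value of $w$
at a uniform point of $[0,1]^d$. It has no atoms, and
$\Prob(W\le\epsilon)\asymp F(\epsilon)$, because $w\asymp\|z\|_\infty^{\beta_A}$ there.

Take $r,t,\vartheta\in(0,1]$ and an integer $M\ge1$ with $Mr\le1$. Tile $[-Mr,0]^d$ by
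$M^d$ cells $z_j+\frac r3[-1,2]^d$, with central cubes $Q_j=z_j+\frac r3[0,1]^d$. Fix a
smooth $\chi$ with values in $[0,1]$, supported in $(-1,2)^d$ and equal to $1$ on
$[0,1]^d$. For signs $\sigma_j$ and a shift $\tau\ge0$, define on the test blocks
\[
S=\zeta\Big\{\tau+w(z)+t\sum_j\sigma_j(\chi w)\big(3(z-z_j)/r\big)\Big\}.
\]
Let $\nu$ be the probability measure whose density, in both test blocks, is proportional
to $1$ on $[0,1]^d$, to $\vartheta$ on each $Q_j$, and to $0$ elsewhere. We use two
designs, each with a threshold $\theta$:
\begin{itemize}
\item \emph{Hypercube:} $\tau=\theta=0$, the signs are arbitrary, and
$\vartheta(Mr)^d\lesssim t^\gamma$.
\item \emph{Pair:} $M=\vartheta=1$, $\sigma_1=-1$, $t=r^{\beta_A}$, $\tau=t/100$, and
$\theta=\pm\tau$.
\end{itemize}
In both designs, $|S|\le1/50$.

\begin{Claim}\label{c:score}
In both designs, $S-\theta$ is admissible under $\nu$, and
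$\|S\|_\beta\lesssim1+tr^{-\beta}$ for $\beta\le\beta_A$. A ball of radius $s\le1$
centered in the support of $\nu$ meets that support in volume $\gtrsim s^d$. In the
hypercube design, the law of $S$ does not depend on $\sigma$.
\end{Claim}

\begin{proof}
In the hypercube design, the two copies of $Q_j$ carry opposite signs. So $S$ is a
symmetric mixture of $\pm W$ and $\pm tW$ that does not depend on $\sigma$, and
\[
F_\pm(\epsilon)\asymp F(\epsilon)+\vartheta(Mr)^dF(\epsilon/t).
\]
Both summands are doubling and $O(\epsilon^\gamma)$.

In the pair design, take $\theta=\tau$; the other case is symmetric. Then $S-\tau$ is a
mixture of $W$, $-tW$, $-(2\tau-tW)$ and $-(2\tau+W)$, with weights of order
$1,r^d,r^d,1$. Thus $F_+\asymp F$. Since $r^dF(\epsilon/t)=F(\epsilon\wedge t)$ and
$2\tau-tW\ge tW$, we also have
\[
F(\epsilon)\gtrsim F_-(\epsilon)\gtrsim
F(\epsilon\wedge t)+F\big((\epsilon-2\tau)_+\big)\gtrsim F(\epsilon).
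\]

The norm bound follows by rescaling, as the bumps have disjoint supports.

The volume bound is clear for centers in $[0,1]^d$. Let the center be $x\in Q_j$. If
$s\le2\sqrt d\,r$, then $Q_j$ alone suffices. If $2\sqrt d\,r<s\le2\sqrt d\,Mr$, the
cells that meet $B(x,s/2)$ lie in $B(x,s)$ and have total volume $\gtrsim s^d$, of which
a fraction $3^{-d}$ is in the support. For larger $s$, the ball contains
$B(0,s/2)\cap[0,1]^d$.
\end{proof}

\subsection{Construction of the Distribution}

Write $\eta=\eta(x)$ for the blind regression function, and put $\psi=2\rho_{1|1}-1$.

\textbf{Test blocks.} Set $\rho_{1|0}=1/2$, and take $(\eta,\psi)$ from one row of the
following table. The last three columns define parameters used below.
\[
\begin{array}{c|cc|ccc}
\text{Type}&\eta&\psi&K&\beta&N'\\\hline
\rm I&(1+S)/2&0&1&\beta_Y&N\\
\rm II&1/4&-2(1+S)/\Lambda&\Lambda&\beta_A&N\\
\rm III&2(1+S)/(4+\Lambda)&-1/2&\Lambda&\beta_Y&\vartheta\Lambda N
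\end{array}
\]
The pair design is used only with type II. We take $\vartheta=1$, except that type III
also allows $\vartheta=1/\Lambda$.

In type I, let $P_X=\nu$; the anchors are not used. In types II and III, let $P_X$ equal
$\nu/100$ on the test blocks. Since $\Lambda\ge4$, these two types satisfy
\begin{equation}\label{eq:test}
\eta\le0.255,\qquad|\psi|\le0.51,\qquad0.49\le-\Lambda\eta\psi\le1.02
\end{equation}
on the test blocks. Put
\[
k_\pm=-\E\big[\eta\psi;\ \text{test blocks},\ \pm(S-\theta)>0\big],\qquad
k=k_++k_-\le0.0102/\Lambda .
\]

\textbf{Anchor blocks.} On anchor $\zeta$, spread mass $\mu_\zeta$ uniformly over
$[0,1]^d$, and set
\[
\eta=\tfrac12+\zeta\big(\tfrac1{10}+w\big),\qquad
\psi=\psi_\zeta\ \text{(a constant)},\qquad
\rho_{2|0}=(1+\zeta w)\frac{\eta(1-\psi)}{2(1-\eta)} .
\]
The last choice makes $\eta(x,2)=1/(2+\zeta w)$. The mean of $\eta$ on anchor $\pm$ is
$e_\pm=\frac12\pm(\frac1{10}+\E W)$. Choose, in this order,
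\begin{equation}\label{eq:solve}
\mu_\pm=0.99\,e_\mp\mp k,\qquad y_\pm=\mu_\pm e_\pm,\qquad p=\E\eta,\qquad
\psi_\pm=\frac{k_\pm\pm\alpha p/2}{y_\pm}.
\end{equation}
The total mass is then $1$, and
\begin{equation}\label{eq:linear}
y_+\psi_++y_-\psi_-=k,\qquad y_+\psi_+-k_+=\alpha p/2,\qquad y_--y_+=k.
\end{equation}
From $e_+\ge0.6$, $e_-\ge0.39$ and $k\le0.003$, we get $y_\pm\ge1/5$ and $p\ge2/5$.
Since $\Lambda\alpha\le1/100$, it follows that $\Lambda|\psi_\pm|\le1/10$. Hence
$|\psi_\pm|\le1/40$, and $0.3\le\rho_{2|0}\le0.82$ on the anchors.

Finally, extend each $q\in\{\eta,\rho_{1|1},\rho_{1|0}\}$ to $[0,1]^d$ by multiplying
$q-\frac12$ by a fixed smooth cutoff with values in $[0,1]$. The cutoff is supported
inside the blocks in use, and equals $1$ where $z\in[-1,1]^d$.

\begin{Claim}\label{c:member}
If $t\le Kr^\beta$, then $P\in\PP$, with $c_X\asymp\vartheta$. In type I, $\lambda^*=0$
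and $g=S$ in both scenarios. In types II and III, $\lambda^{*\rm blind}\asymp\Lambda$, and
the blind rule $f^*$ equals $\1(\zeta=1)$ on the anchors. On the test blocks, the blind
score is $g=(S-\theta)/(2+2\theta)$ in type II and $g=S$ in type III.
\end{Claim}

\begin{proof}
\textbf{Smoothness and density.} On the test blocks, the one non-constant function is
affine in $S$ with slope $O(1/K)$, and $\|S\|_\beta\lesssim K$. On the anchors, all
functions are rational in $w$, with denominators bounded below. So $\|\eta\|_{\beta_Y}$
and $\|\rho_{1|y}\|_{\beta_A}$ are bounded.

Every $\rho_{a|y}$ is bounded below, and hence so is $\Prob(A=a\mid X)$. Bayes' formula
and $\beta_Y\le\beta_A$ now give $\|\eta(\cdot,a)\|_{\beta_Y}\lesssim1$. They also show
that the densities of $X$ given $A$ are comparable to that of $X$, which lies between
multiples of $\vartheta$ and $1$. Claim~\ref{c:score} gives the condition on the support.

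\textbf{Type I.} Here $A$ is a fair coin independent of $(X,Y)$, so $p_{1,a}=1/4$ and
$h=S$. In the blind scenario $\phi=0$, so $\lambda^*=0$ and $D=0$, and the margin
condition follows from Claim~\ref{c:score}. In the aware scenario, Lemma~\ref{lem:crit}
applies with $\lambda=0$, $b=1$, $E$ the whole space, and $V=(3-2A)S$.

\textbf{Types II and III, blind scenario.} The first identity in \eqref{eq:linear} says
that $\E\eta\psi=0$. So $p_{1,1}=p_{1,2}=p/2\ge1/5$, and $\phi=2\eta\psi/p$. Take
$\lambda=\Lambda p/(2+2\theta)$, so that
\[
g_\lambda=h-\Lambda\eta\psi/(1+\theta).
\]
On the test blocks, substitution gives the formulas in the claim. On the anchors,
$\zeta g_\lambda\ge\frac15-\frac1{10}$. The second identity in \eqref{eq:linear}
therefore says that $U(\lambda)=\alpha$.

Apply Lemma~\ref{lem:crit} with $b=1/\Lambda$, $E$ the test blocks, and $V=\theta-S$.
Conditions (ii) and (iii) follow from \eqref{eq:test}, Claim~\ref{c:score} and the anchor
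bounds. For (iv), on each block where $\psi\ne0$, the ratio
$h/\phi=p(2-1/\eta)/(2\psi)$ is strictly monotone in $S$ or in $w$.

\textbf{Types II and III, aware scenario.} On the test blocks, the odds of $Y=1$ in the
two groups are $\eta(1\pm\psi)/(1-\eta)$. By \eqref{eq:test} these are at most $3/5$, so
$h(x,a)\le-1/4$. On the anchors, $h(x,2)=-\zeta w\,\eta(x,2)$. Since $\eta(x)$ is a
weighted average of $\eta(x,1)$ and $\eta(x,2)$, this forces $\zeta h(x,1)\ge1/5$.

Thus the unconstrained Bayes rule accepts exactly group 1 on anchor $+$ and group 2 on
anchor $-$. By the first and third identities in \eqref{eq:linear},
\[
p\,U(0)=y_+(1+\psi_+)-y_-(1-\psi_-)=0 .
\]
Apply Lemma~\ref{lem:crit} with $\lambda=0$, $b=1$ and $E=\{A=2,\ X\text{ in an anchor}\}$.
On $E$ we have $h/\phi=p_{1,2}\zeta w$, and $V=\zeta w$ has $F_\pm\asymp F$. For (iv),
$h/\phi=\pm p_{1,a}(2-1/\eta(x,a))$, so it is enough that the odds be strictly monotone
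in $S$ or $w$ on each block. The only case not displayed above is group 1 on an anchor.
There the reciprocal odds are
\[
\frac{2(1/\eta-1)-(1+\zeta w)(1-\psi)}{1+\psi},
\]
which is strictly decreasing in $\zeta w$.
\end{proof}

\subsection{Derivation of the Lower Bound}

Let $P,P'$ have the same law of $X$, with conditional probabilities $q_{ya}(X)$ and
$q'_{ya}(X)$ for $(Y,A)=(y,a)$. Pinsker's inequality and the bound of the
Kullback--Leibler divergence by the chi-square divergence \cite[Section~2.4]{Tsy} give
\begin{equation}\label{eq:tv}
{\rm TV}(P^{\otimes N},P'^{\otimes N})^2
\le\frac N2\,\E\sum_{y,a}\frac{(q'_{ya}-q_{ya})^2}{q_{ya}} .
\end{equation}
Below, $c\in(0,1)$ is a small constant.

\textbf{The nonparametric terms.} Use the hypercube design, in any type, with
\[
r=(N')^{-1/(2\beta+d)},\qquad T=1\wedge Kr^\beta,\qquad t=cT,\qquad
\ell^d=1\wedge(T^\gamma/\vartheta).
\]
Since $T^\gamma\ge r^{\beta\gamma}\ge r^d$, we have $\ell\ge r$. Let $M$ be the integer
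part of $\ell/r$. Then $\vartheta(Mr)^d\asymp T^\gamma\wedge\vartheta\lesssim t^\gamma$,
so Claim~\ref{c:member} applies to every $P_\sigma$.

The constants in \eqref{eq:solve} depend on $S$ only through its law, so they do not
depend on $\sigma$. Let $\sigma'$ be $\sigma$ with the $j$th sign flipped. This changes
the $q_{ya}$ only on the two copies of $Q_j$, which have mass $\asymp\vartheta r^d$, and
by $O(t/K)$. There $q_{ya}\gtrsim1$ in types I and II, and $q_{ya}\gtrsim1/\Lambda$ in
type III. So the right side of \eqref{eq:tv} is $O(N'r^dt^2/K^2)=O(c^2)$. Fix $c$ so that
the total variation is at most $1/4$.

Let $\EE_j(f,\sigma)$ be the contribution of the two copies of $Q_j$ to $\E|g||f-f^*|$
under $P_\sigma$. On these cubes the flip preserves $|g|$ and turns $f^*$ into $1-f^*$.
Hence, for every $f$,
\[
\EE_j(f,\sigma)+\EE_j(f,\sigma')=v,
\]
where $v\asymp t\vartheta r^d$ does not depend on $f$, $j$ or $\sigma$. This holds for
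aware classifiers in type I too, since the law of $(X,A)$ is then fixed. For any
algorithm, it follows that
\[
\E_\sigma\EE_j(\hat f,\sigma)+\E_{\sigma'}\EE_j(\hat f,\sigma')\ge3v/4 .
\]
Average over $j$ and $\sigma$. For some $\sigma$, the variable
$Z=\sum_j\EE_j(\hat f,\sigma)/(M^dv)\in[0,1]$ has mean at least $3/8$, and so
$\Prob_\sigma(Z\ge1/8)\ge1/4$. Intersect this event with the event that $\hat f$ is
$\alpha$-fair, and use \eqref{eq:excess}. With probability at least $\frac14-\delta$,
\begin{equation}\label{eq:cube}
\EE(\hat f)\ge M^dv/8\asymp T\,(T^\gamma\wedge\vartheta).
\end{equation}
For $\vartheta=1$, the right side is $T^{1+\gamma}$. In types I, II and III respectively,
\[
T=\Delta_Y,\qquad T=1\wedge\Lambda\Delta_A,\qquad
T=1\wedge\Lambda^{\frac{\beta_Y+d}{2\beta_Y+d}}\Delta_Y .
\]
This proves (a), and gives the last two terms of (b).

\textbf{The $N^{-1/2}$ term.} Use the pair design in type II, with
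$r^d=c(1\wedge\Lambda N^{-1/2})$. Let $P$ and $P'$ correspond to $\theta=\tau$ and
$\theta=-\tau$. Both lie in $\PP$ by Claim~\ref{c:member}. Up to a null set,
$\{|S|<\tau\}$ is the union $Q$ of the two copies of $Q_1$, which has mass $\asymp r^d$.

Changing $\theta$ moves an amount $O(r^d/\Lambda)$ from $k_-$ to $k_+$, and leaves $k$
fixed. By \eqref{eq:solve}, $P$ and $P'$ therefore have the same law of $(X,Y)$, and hence
the same blind risk function $\risk$. They differ only through $\psi_\pm$, by
$O(r^d/\Lambda)$. On the anchors, the $q_{ya}$ are bounded below and affine in $\psi$. So
the right side of \eqref{eq:tv} is $O(Nr^{2d}/\Lambda^2)=O(c^2)$, and we again make the
total variation at most $1/4$.

By Claim~\ref{c:member}, $f^*_{P'}-f^*_P=\1_Q$. Since $h=-1/2$ on $Q$,
\[
\risk(f^*_{P'})-\risk(f^*_P)=\tfrac12\Prob(X\in Q)\asymp1\wedge\Lambda N^{-1/2}.
\]
Under $P'$, the output is $\alpha$-fair with probability at least $1-\delta$, and then
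$\risk(\hat f)\ge\risk(f^*_{P'})$. Under $P$, the same inequality thus holds with
probability at least $\frac34-\delta$. It gives
$\EE_P(\hat f)\gtrsim1\wedge\Lambda N^{-1/2}$. Choosing the family that corresponds to the
largest of the three terms proves (b).

\textbf{Part (c).} Take type III with $\vartheta=1/\Lambda$. Then
$T=1\wedge\Lambda\Delta_Y$, and $T^\gamma\lesssim\vartheta$ by hypothesis. So
\eqref{eq:cube} gives $T^{1+\gamma}$, with $c_X\asymp1/\Lambda$.

To put the loss in $c_\mu$ instead, replace the weight $\vartheta$ on $Q_j$ by the weight
$1$ on $z_j+\frac r3\Gamma$, where
\[
\Gamma=\{0\}\cup\bigcup_{i\ge0}2^{-i}\big[1-\vartheta^{1/d}/2,\ 1\big]^d .
\]
We have $\Leb(\Gamma\cap[0,s]^d)\asymp\vartheta s^d$ for $s\le1$. So all masses keep their
order, and $w$ at a uniform point of $\Gamma$ still has no atoms and has distribution
function $\asymp F$. Consider a ball of radius $s\le1$ centered in the $i$th cube of
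$\Gamma$. If $s\le2^{1-i}\sqrt d$, it meets that cube in volume $\gtrsim\vartheta s^d$.
Otherwise it contains $B(0,s/2)$. Thus the volume bound in Claim~\ref{c:score} loses a
factor $\vartheta$, the density is now $\asymp1$, and the rest of the proof is
unchanged.\qed

\begin{Remark}
In type I, $S$ may be multiplied by any small constant. Hence part (a), and with it
Theorem~\ref{thm:lower}, holds for arbitrary prescribed $L_Y,L_A>0$, with $c_1$ and the
implied constant then depending also on $L_Y$.
\end{Remark}

\end{document}
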